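\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Alg}{\mathsf A}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\T}{\mathsf T}
\newcommand{\hP}{\widehat P}
\newcommand{\up}[1]{\lceil #1\rceil_{\cG}}

\begin{document}

\title{Worst-Case Bayesian CVaR Regret in Stage-Dependent Episodic MDPs: Log-Free Rates with Near-Linear Burn-In}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
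We consider $K$ episodes of a tabular Markov decision process with $S$ states, $A$ actions, horizon $H$, known rewards, and unknown stage-dependent transitions. Put $N=SAH$ and $L=\log(e/(1-\alpha))$. We give a polynomial-time algorithm, tuned to $K$ and $\alpha$, whose regret has conditional value-at-risk (CVaR) at level $\alpha$ of order at most $H(\sqrt{NKL}+N\Gamma)$ under every prior, where $\Gamma=\min\{\log^2N,(1+H/A)\log^2(2H)\}$. If $S\ge3$ and $H\ge4\lceil\log_A(S-2)\rceil$, a converse of order $H\min\{K,\sqrt{NKL}\}$ holds. Under this condition, the worst-case Bayesian CVaR is determined up to universal constants for every $K$ when $L\ge\Gamma$, and for every $\alpha$ when $K\ge N\Gamma^2$. For bounded $H$, it is determined for all $K$ and $\alpha$. Even for expected regret, the burn-in for the logarithm-free rate falls from $\widetilde O(S^3AH^3)$ to $\widetilde O(SAH)$ episodes.
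\end{abstract}

\begin{IEEEkeywords}
Bayesian regret, burn-in, conditional value-at-risk, episodic reinforcement learning, minimax rates
\end{IEEEkeywords}

\section{Introduction}

How much regret must a learner accept in the worst $1-\alpha$ fraction of its runs, given only $K$ episodes? Bongole, Zamani, Oechtering, and Skoglund~\cite{bongole} formalize this question through
\begin{equation}
 \Reg_{K,\alpha}(\cM):=\sup_{\mu}\inf_{\Alg}
 \CVaR_\alpha^{\bP_{\mu,\Alg}}(R_K),
 \label{eq:value}
\end{equation}
where $\mu$ is a prior on a class $\cM$ of Markov decision processes (MDPs), $\Alg$ is an algorithm, and $R_K$ is the pseudo-regret. Their upper and lower bounds differ by a factor $\sqrt{\log(1/(1-\alpha))}$, and their converse does not grow with $S$. There is also a gap in the sample size. The converse holds for every $K$, but the leading term of the upper bound dominates only after a burn-in period that is cubic in $S$.

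This last difficulty is present already at $\alpha=0$. For stage-dependent transitions, the minimax lower bound is of order $\sqrt{H^3SAK}$~\cite{domingues}. One algorithm attains it for all $K\ge SAH$ with a polylogarithmic loss~\cite{zhang}. Another attains it up to a constant, but only for $K\gtrsim S^3AH^3$~\cite{zamir}.

We obtain a logarithm-free leading term, a nearly linear burn-in, and the optimal dependence on the risk level with a single algorithm.

\subsection{Contributions}

Throughout, write
\begin{equation}
 N:=SAH,\qquad L:=\log\frac{e}{1-\alpha},\qquad
 \Gamma:=\min\Bigl\{\log^2N,\ \Bigl(1+\frac HA\Bigr)\log^2(2H)\Bigr\}.
 \label{eq:params}
\end{equation}
For the class of stage-dependent tabular MDPs with known rewards, we prove
\[
 cH\min\{K,\sqrt{NKL}\}\ \le\ \Reg_{K,\alpha}(\cM)\ \le\
 CH\min\{K,\sqrt{NKL}+N\Gamma\}
\]
with universal constants $c,C$, for every $K$ and $\alpha$. The lower bound assumes $S\ge3$ and $H\ge4\lceil\log_A(S-2)\rceil$, and it combines two known arguments. The upper bound is the main result.

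The additive term $N\Gamma$ depends on neither $K$ nor $\alpha$. The bounds therefore match outside the window $NL<K<N\Gamma^2/L$, which is empty once $L\ge\Gamma$. Since $\Gamma$ is bounded in terms of $H$ alone, no logarithm of $S$, $A$, or $K$ is needed at any sample size. We do not close the window when $H$ is unbounded and $L\ll\Gamma$.

\subsection{Related work}

\paragraph{Minimax regret for episodic MDPs}
Following UCBVI~\cite{azar}, Zhang, Chen, Lee, and Du~\cite{zhang} proved the bound $O(\sqrt{H^3SAK\log^5(SAHK/\delta)})$ with probability $1-\delta$, for all $K$. We use their doubling batches, and the first half of Lemma~\ref{lem:adapt} adapts their counting of batch profiles.

Zamir, Boone, Zurek, and Chen~\cite{zamir} proved the expected bound $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$. They introduced a variance-adaptive version of the MOSS bonus~\cite{moss} and weighted failures of optimism by the optimal occupancy. We keep both ideas. At $\alpha=0$, our result replaces their second term by at most $H^2SA\log^2(SAH)$.

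Bonuses proportional to $1/n$ come from Lee and Oh~\cite{leeoh}. Exponential utility was used for exploration by O'Donoghue~\cite{odonoghue}.

\paragraph{Bayesian and CVaR criteria}
Goo and Hong~\cite{goo} bound the expected regret of posterior sampling under arbitrary priors, with the optimal leading term up to logarithms. The criterion \eqref{eq:value} and the reverse-KL converse are from~\cite{bongole}, which treats time-homogeneous MDPs. We apply that converse to a variant of the family of Domingues et al.~\cite{domingues}.

\section{Episodic MDP Setup}

\subsection{Finite-horizon interaction}

Let $|\mathcal S|=S$, $|\mathcal A|=A\ge2$, and $H\ge2$. We call $x=(h,s,a)\in[H]\times\mathcal S\times\mathcal A$ a \emph{triple}, so there are $N$ triples. An MDP in $\cM$ has known rewards $r(x)\in[0,1]$, unknown transition laws $P_x$ on $\mathcal S$, and an unknown initial law $\rho$.

Before episode $k$, the learner chooses a Markov policy $\pi_k$. It then observes a trajectory started from a fresh state $S_{k,1}\sim\rho$. The value functions are $V_h^\pi$ and $V_h^*$, with $V_{H+1}^*=0$. For a law $p$ and a function $f$, we write $pf:=\sum_sp(s)f(s)$.

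\subsection{Pseudo-regret and prior-predictive law}

The pseudo-regret is
\[
 R_K:=\sum_{k=1}^K\bigl[V_1^*(S_{k,1})-V_1^{\pi_k}(S_{k,1})\bigr]\in[0,HK].
\]
Under $\bP_{\mu,\Alg}$, one MDP is drawn from $\mu$ and used in all episodes.

\subsection{Conditional value-at-risk}

The functional $\CVaR_\alpha(X):=\inf_z\{z+\bE(X-z)_+/(1-\alpha)\}$ is monotone, subadditive, and positively homogeneous~\cite{ru}. We use two bounds:
\begin{equation}
 \CVaR_\alpha(X)\le\frac{\bE X_+}{1-\alpha},\qquad
 \CVaR_\alpha(X)\le\frac{\log\bE e^{tX}+L}{t}\quad(t>0).
 \label{eq:cvar}
\end{equation}
For the first, take $z=0$. For the second, use $y_+\le e^{ty}/t$ and take $z=t^{-1}\log(\bE e^{tX}/(1-\alpha))$. The letter $C$ denotes a universal constant that may change between occurrences.

\section{Main Results}

\subsection{Upper bound from an entropic index}

If $K<64NL$, the algorithm plays arbitrarily. Otherwise, it divides the rewards by $H$ and sets
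\[
 m:=K/N,\qquad \lambda:=m^{-1/2},\qquad
 \theta_i:=4^i\lambda\quad(0\le i\le I),
\]
where $I$ is the largest integer with $\theta_I\le1/8$.

The next states observed from each triple $x$ are split into consecutive, disjoint \emph{batches} of sizes $n=1,2,4,\ldots$. Let $\hP_{x,n}$ be the empirical law of batch $(x,n)$. With $\Lambda_\theta(p,f):=\theta^{-1}\log pe^{\theta f}$, define the index
\begin{equation}
 \T_{x,n}f:=\min_{0\le i\le I}
 \Bigl\{\Lambda_{\theta_i}(\hP_{x,n},f)+\frac4{2^i\lambda n}\Bigr\}+b(n),
 \qquad
 b(n):=3\sqrt{\frac Ln}\Bigl(\frac mn\Bigr)^{1/4}\1\{n\le m\}.
 \label{eq:index}
\end{equation}
Let $\cB_k$ be the set of batches completed before episode $k$. Starting from $V_{k,H+1}=0$, compute
\begin{equation}
 Q_k(x):=\min\Bigl\{1,\ r(x)+\min_{n:(x,n)\in\cB_k}\T_{x,n}V_{k,h+1}\Bigr\},
 \qquad V_{k,h}(s):=\max_aQ_k(h,s,a),
 \label{eq:plan}
\end{equation}
with $\min\emptyset=\infty$. The policy $\pi_k$ is greedy for $Q_k$. Planning takes $O(NS\log^2K)$ arithmetic operations per episode.

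\begin{theorem}[CVaR upper bound at every sample size]
\label{thm:upper}
For every $K\ge1$ and $\alpha\in[0,1)$, this algorithm satisfies, under every prior $\mu$ on $\cM$,
\begin{equation}
 \CVaR_\alpha^{\bP_{\mu,\Alg}}(R_K)\le
 CH\min\bigl\{K,\ \sqrt{NKL}+N\Gamma\bigr\}.
 \label{eq:upper}
\end{equation}
In particular, for every fixed MDP, the right-hand side bounds $R_K$ with probability at least $\alpha$.
\end{theorem}

\begin{remark}[Upper-bound method]
The risk level enters only through $b(n)$, which vanishes for $n>K/N$. Later failures of optimism are controlled jointly, through one lower envelope that lies below all the $V_k$. This keeps $L$ out of the additive term. Next, a recursion for $\exp(V_k-V^*)$ absorbs the variance of the estimation error. What remains is the dependence of $V_k$ on the samples used to evaluate it. We bound its cost in two ways, which give the two entries of $\Gamma$.
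\end{remark}

\subsection{Reverse-KL lower bound}

\begin{theorem}[State-dependent converse]
\label{thm:lower}
Let $S\ge3$ and $H\ge4\lceil\log_A(S-2)\rceil$. For every $K\ge1$ and $\alpha\in[0,1)$,
\[
 \Reg_{K,\alpha}(\cM)\ge\frac H{800}\min\{K,\sqrt{NKL}\}.
\]
\end{theorem}

\begin{remark}[Lower-bound method]
A deterministic routing phase turns a constant fraction of the triples into the arms of one bandit. The event transfer of~\cite{bongole} then applies.
\end{remark}

\begin{corollary}[Sharp rate]
\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:lower},
\[
 \Reg_{K,\alpha}(\cM)=\Theta\Bigl(\min\Bigl\{HK,\
 \sqrt{H^3SAK\log\tfrac e{1-\alpha}}\Bigr\}\Bigr)
\]
in each of the following cases:
\begin{enumerate}
\item for all $K$, if $L\ge\Gamma$;
\item for all $\alpha$, if $K\ge N\Gamma^2$;
\item for all $K$ and $\alpha$, if $H$ is bounded.
\end{enumerate}
The constants are universal in the first two cases, and depend only on the bound on $H$ in the third. In general, the two theorems differ by a factor of at most $C(1+\sqrt{\Gamma/L})$.
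\end{corollary}

\section{Discussion}

By Theorem~\ref{thm:lower}, worst-case regret is linear for $K\le NL$. The threshold $N\Gamma^2\le N\log^4N$ is therefore within a polylogarithmic factor of the point where learning becomes possible. In the remaining window, the gap is at most of order $\log N$, and at most of order $\log(2H)$ when $A\ge H$.

Theorem~\ref{thm:upper} also gives a sample complexity bound. Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the uniform mixture of the played policies is $\epsilon$-optimal from a fixed initial state after
\[
 O\Bigl(\frac{H^3SA}{\epsilon^2}\log\frac e\delta+\frac{H^2SA\,\Gamma}{\epsilon}\Bigr)
\]
episodes. The first term has the order of the best-policy identification lower bound in~\cite{domingues}. It dominates whenever $\epsilon\le H\log(e/\delta)/\Gamma$.

The time-homogeneous MDPs of~\cite{bongole} form a subclass of $\cM$. On this subclass, \eqref{eq:upper} has the square-root dependence on $L$ of their converse. It carries an extra factor $\sqrt H$, however, because samples are not shared across stages. We do not claim sharpness in $H$ there.

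\section{Proofs}

\subsection{Upper bound}

If $K<64NL$, then $R_K\le HK\le8H\sqrt{NKL}$ and there is nothing to prove. Assume from now on that
\[
 \varepsilon:=\lambda\sqrt L\le1/8 .
\]
We fix an MDP and divide its rewards by $H$, so that $V_h^*$ and $V_{k,h}$ take values in $[0,1]$.

The variable $n$ ranges over powers of two not exceeding $K$. We may draw all batches independently in advance and let the interaction reveal them. If $Y$ is an average of $n$ i.i.d.\ centered variables in $[-1,1]$ with variance $\sigma^2$, then
\begin{equation}
 \bE e^{tY}\le e^{t^2\sigma^2/n}\qquad(|t|\le n),
 \label{eq:mgf}
\end{equation}
because $e^y\le1+y+y^2$ on $[-1,1]$.

The quantity $\Lambda_\theta(p,f)$ is at least $pf$, commutes with adding a constant to $f$, and is nondecreasing in $f$ and $\theta$. Hence $\T_{x,n}$ is monotone, and $V_{k,h}$ is nonincreasing in $k$.

\subsubsection{Failures of optimism}

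\begin{lemma}[Shortfall at one triple]
\label{lem:short}
Fix $x$ and $f:\mathcal S\to[0,1]$. Put $\sigma^2:=\Var_{P_x}(f)$ and
\[
 \xi:=\max_{n>m}(P_xf-\T_{x,n}f)_+,\qquad
 \xi':=\max_{n\le m}(P_xf-\T_{x,n}f)_+ .
\]
Then $\log\bE e^{L\xi/\varepsilon}\le CL\sigma^2$ and $\bE\xi'\le C\lambda e^{-L}\sigma^2$.
\end{lemma}

\begin{proof}
Center $f$, so that $P_xf=0$ and $|f|\le1$. We may assume $\sigma>0$. Put $Y_n:=-\hP_{x,n}f$. The shortfall of batch $n$ is at most $(Y_n-b(n))_+$.

\emph{Step 1: Small batches.}
Let $n\le m$ and $b=b(n)$. If $b>1$, the shortfall is zero. Otherwise, put $t:=nb/2\le n$ and $z:=nb^2/4$. The function $e^{ty}-1-ty$ is convex and nonnegative, so its tangent at $b$ gives
\[
 e^{ty}-1-ty\ge t(e^{tb}-1)(y-b)_+ .
\]
By \eqref{eq:mgf} and $e^{z\sigma^2}-1\le\sigma^2(e^z-1)$,
\[
 \bE(Y_n-b)_+\le\frac{\sigma^2(e^z-1)}{t(e^{2z}-1)}
 \le\frac{\sigma^2}te^{-z}
 \le\lambda\sigma^2(m/n)^{1/4}e^{-L-\sqrt{m/n}} .
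\]
Summing over $n\le m$ proves the bound on $\xi'$.

\emph{Step 2: Second moment of $\xi$.}
Fix $n$ and $i$, and write $\theta=\theta_i$. Let $s_1,\ldots,s_n$ be the batch, and put
\[
 W:=\frac12\sum_{l=1}^n\bigl(1-e^{\theta f(s_l)}\bigr),\qquad
 v:=\theta^2\sigma^2n .
\]
Since $1-2W/n=\hP_{x,n}e^{\theta f}\ge1/2$,
\begin{equation}
 -\Lambda_\theta(\hP_{x,n},f)-\frac4{2^i\lambda n}
 \le\frac4{\theta n}(W-2^i)_+
 =\frac{4\theta\sigma^2}v(W-2^i)_+ .
 \label{eq:W}
\end{equation}
The map $y\mapsto\exp((1-e^y)/2)$ is concave for $y\le\log2$. Jensen's inequality therefore gives $\bE e^W\le1$.

If $v<1$, put $\kappa:=1+3\log(1/v)$. We have $W\le-\frac\theta2\sum_lf(s_l)$ and $e^y\le1+y+y^2e^{|y|}/2$, so
\[
 \bE e^{\kappa W}\le\exp\bigl(v\kappa^2e^{\kappa/16}/8\bigr)\le C .
\]
Markov's inequality now shows, for every $v>0$ and $u\ge0$, that
\[
 \bP(W>2^i+u)\le C\min\{1,v^3\}e^{-2^i-u}.
\]
The right-hand side of \eqref{eq:W} thus has second moment at most $C16^i\lambda^2\sigma^4\min\{v^{-2},v\}e^{-2^i}$. For fixed $i$, the value of $v$ doubles with $n$. Summing over $n$ and $i$ gives
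\begin{equation}
 \bE\xi^2\le C\lambda^2\sigma^4 .
 \label{eq:second}
\end{equation}

\emph{Step 3: Exponential moment of $\xi$.}
Let $0\le t\le m<n$ and $p:=\sqrt{n/m}$, so that $tp\le n$. By Jensen's inequality and \eqref{eq:mgf},
\[
 \bE e^{t|Y_n|}\le\bigl(\bE e^{tp|Y_n|}\bigr)^{1/p}
 \le\bigl(2e^{t^2\sigma^2/m}\bigr)^{\sqrt{m/n}} .
\]
The batches are independent, $\xi\le\sum_{n>m}|Y_n|$, and $\sum_{n>m}\sqrt{m/n}<4$. Hence
\begin{equation}
 \bE e^{t\xi}\le16e^{4t^2\sigma^2/m}.
 \label{eq:subg}
\end{equation}
Put $\eta:=L/\varepsilon=\sqrt{Lm}\le m/8$. If $L\sigma^2\ge1$, then \eqref{eq:subg} gives $\log\bE e^{\eta\xi}\le7L\sigma^2$. Otherwise, \eqref{eq:second} and \eqref{eq:subg} give
\[
 \bE e^{\eta\xi}-1\le\eta\sqrt{\bE\xi^2\,\bE e^{2\eta\xi}}
 \le C\eta\lambda\sigma^2\le CL\sigma^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Lower envelope]
\label{lem:env}
There are random variables $D_1,D_2\ge0$ such that
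\[
 \bE e^{LD_1/\varepsilon}\le e^{CL},\qquad \bE D_2\le C\lambda e^{-L},
\]
and $\rho(V_1^*-V_{k,1})\le D:=D_1+D_2$ for every $k$.
\end{lemma}

\begin{proof}
Let $\pi^*$ be a deterministic optimal policy, and let $d(x)$ be the probability that it visits $x$. Put $\underline V_{H+1}:=0$. For $x=(h,s,\pi_h^*(s))$, define
\[
 \underline V_h(s):=\bigl(r(x)+P_x\underline V_{h+1}-\xi_x-\xi_x'\bigr)_+,
\]
where $\xi_x,\xi_x'$ are the shortfalls of Lemma~\ref{lem:short} for $f=\underline V_{h+1}$.

Backward induction and monotonicity of $\T_{x,n}$ show that $0\le\underline V_h\le V_h^*$ and $\underline V_h\le V_{k,h}$ for all $k$. Unrolling the recursion gives $\rho(V_1^*-\underline V_1)\le D_1+D_2$, with
\[
 D_1:=\sum_xd(x)\xi_x,\qquad D_2:=\sum_xd(x)\xi_x' .
\]
Let $\tau_x^2:=\Var_{P_x}(\underline V_{h+1})$. Since $\underline V_h(s)^2-(P_x\underline V_{h+1})^2\le2r(x)$, telescoping the squares along $\pi^*$ gives
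\begin{equation}
 \sum_xd(x)\tau_x^2\le2\sum_xd(x)r(x)\le2
 \label{eq:totvar}
\end{equation}
for every realization of the batches.

The function $\underline V_{h+1}$ depends only on batches at stages after $h$. Given these batches, the shortfalls of different triples at stage $h$ are independent, and Lemma~\ref{lem:short} applies to each. The bound on $\bE D_2$ follows from \eqref{eq:totvar}.

Since $d(x)\le1$, Jensen's inequality bounds the conditional mean of $e^{Ld(x)\xi_x/\varepsilon}$ by $e^{CLd(x)\tau_x^2}$. Integrating out stages $1,\ldots,H$ in this order yields
\[
 \bE\exp\Bigl(LD_1/\varepsilon-CL\sum_xd(x)\tau_x^2\Bigr)\le1 .
\]
Together with \eqref{eq:totvar}, this proves the bound on $D_1$.
\end{proof}

\subsubsection{Regret in one episode}

Let the grid $\cG$ consist of $e$ and those points $1\pm\lambda((1+\frac1{20H})^j-1)$, $j=0,1,\ldots$, that lie in $[e^{-1},e]$. Write $\up y$ for the least grid point that is at least $y$. Then
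\begin{equation}
 |\cG|\le CH\log(1/\lambda),\qquad
 0\le\up y-y\le\frac{|y-1|+\lambda}{20H}\quad(e^{-1}\le y\le e).
 \label{eq:grid}
\end{equation}
For $x=(h,s,a)$, define
\[
 F_{k,h}:=\exp(V_{k,h}-V_h^*),\qquad g_{k,h}:=\up{F_{k,h}},\qquad
 w_k(x):=\up{P_xg_{k,h+1}} .
\]
Put $y_x:=V_{h+1}^*-P_xV_{h+1}^*$ and $\sigma_x^2:=P_xy_x^2$. We attach four costs to each batch:
\begin{align*}
 U_{x,n}&:=n\bigl(\hP_{x,n}y_x-\varepsilon\sigma_x^2\bigr)_+,\\
 U'_{x,n}&:=n\bigl(\hP_{x,n}y_x^2-2\sigma_x^2\bigr)_+,\\
 U''_{x,n}&:=nb(n)+\Bigl(\min_i\Bigl\{4\theta_i\sigma_x^2n+\frac4{2^i\lambda}\Bigr\}
 -8\lambda\sigma_x^2n\Bigr)_+,\\
 Z_{x,n,k}&:=n\bigl(\hP_{x,n}(g_{k,h+1}/w_k(x))^{1/4}-1\bigr)_+ .
\end{align*}
If $n$ is the largest size with $(x,n)\in\cB_k$, let
\[
 u_k(x):=\min\bigl\{2,\ (U_{x,n}+U'_{x,n}+U''_{x,n}+Z_{x,n,k})/n\bigr\}.
\]
If there is no such batch, let $u_k(x):=2$. The function $u_k$ is determined by the history before episode $k$. Let $X_k$ be the sum of $u_k$ along the trajectory of episode $k$, and let $\overline X_k$ be its conditional mean given that history.

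\begin{lemma}[Exponential recursion]
\label{lem:episode}
For every $k$,
\[
 \rho(V_1^*-V_1^{\pi_k})\le C(D+\varepsilon+\overline X_k).
\]
\end{lemma}

\begin{proof}
Let $x=(h,s,\pi_{k,h}(s))$ and $\Delta(x):=V_h^*(s)-r(x)-P_xV_{h+1}^*\ge0$. Suppose that $x$ has a completed batch, and let $\hP=\hP_{x,n}$ correspond to the largest one. By Cauchy--Schwarz and $2\theta_i\le1/4$,
\begin{align*}
 \Lambda_{\theta_i}(\hP,V_{k,h+1})
 &\le\Lambda_{2\theta_i}(\hP,V_{h+1}^*)+4\log\hP F_{k,h+1}^{1/4}\\
 &\le P_xV_{h+1}^*+\hP y_x+2\theta_i\hP y_x^2+\log w_k(x)+4Z_{x,n,k}/n .
\end{align*}
Insert this into \eqref{eq:index} and \eqref{eq:plan}, and use $\lambda\le\varepsilon$. We obtain
\begin{equation}
 \log F_{k,h}(s)+\Delta(x)\le\log w_k(x)+\omega(x),\qquad
 \omega(x):=9\varepsilon\sigma_x^2+4u_k(x).
 \label{eq:onestep}
\end{equation}
The inequality also holds whenever $u_k(x)=2$, since its left side is at most $1$ and $\log w_k(x)\ge-1$.

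Both $F_{k,h}(s)$ and $w_k(x)$ lie in $[e^{-1},e]$. The mean value theorem turns \eqref{eq:onestep} into
\[
 F_{k,h}(s)-w_k(x)\le e\,\omega(x)-\Delta(x)/e .
\]
Put $\psi_h:=F_{k,h}-1$, so that $\psi_{H+1}=0$. Two applications of \eqref{eq:grid} give
\begin{equation}
 \psi_h(s)\le P_x\psi_{h+1}+\chi(x)-\frac{\Delta(x)}e,\qquad
 \chi(x):=e\,\omega(x)+\frac{P_x|\psi_{h+1}|+\lambda}{8H}.
 \label{eq:rec}
\end{equation}

Let $\bE_k$ average over one fresh trajectory $(x_h)_h$ of $\pi_k$, with all functions held fixed. Put $\Sigma:=\bE_k\sum_h\chi(x_h)$. Lemma~\ref{lem:env} and $e^y-1\ge y$ give $\bE_k\psi_1\ge-D$.

Iterating \eqref{eq:rec} from stage $h$ onward gives $\bE_k(\psi_h)_+\le\Sigma$. Iterating it up to stage $h$ gives $\bE_k\psi_h\ge-D-\Sigma$. Thus $\bE_k|\psi_h|\le3\Sigma+D$ for every $h$, and
\begin{equation}
 \Sigma\le e\,\bE_k\sum_h\omega(x_h)+\frac{3\Sigma+D+\lambda}8 .
 \label{eq:self}
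\end{equation}
Since $0\le P_xV_{h+1}^*\le V_h^*(s)\le1$, we have
\[
 V_h^*(s)^2-(P_xV_{h+1}^*)^2\le2\bigl(V_h^*(s)-P_xV_{h+1}^*\bigr).
\]
Telescoping gives $\bE_k\sum_h\sigma_{x_h}^2\le2$. Hence \eqref{eq:self} implies $\Sigma\le C(D+\varepsilon+\overline X_k)$. Finally, summing \eqref{eq:rec} over all stages yields
\[
 \rho(V_1^*-V_1^{\pi_k})=\bE_k\sum_h\Delta(x_h)\le e(\Sigma+D).\qedhere
\]
\end{proof}

\subsubsection{The cost of adaptivity}

Put $\ell:=\log(2KH/N)$ and $\beta:=1+H/A$. Call a set of batches \emph{feasible} if its sizes sum to at most $KH$. Every subset of $\cB_K$ is feasible.

By binary expansion, a set of batches is determined by its total size at each triple. Moreover, $j$ batches at one triple have total size at least $2^j-1$. Using concavity of the logarithm for the second bound, we obtain
\begin{equation}
 \#\{\text{feasible sets}\}\le\binom{KH+N}N\le e^{2N\ell},\qquad
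 |\cB|\le N\log_2\Bigl(1+\frac{KH}N\Bigr)\le2N\ell
 \label{eq:feasible}
\end{equation}
for every feasible $\cB$.

\begin{lemma}[Adaptive evaluation]
\label{lem:adapt}
The variable $Z^*:=\sum_{(x,n)\in\cB_K}\max_{k\le K}Z_{x,n,k}$ satisfies
\[
 \log\bE e^{Z^*/10}\le CN\min\{\log^2K,\ \beta\ell^2\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Counting schedules.}
There are $n_{\rm b}\le N(1+\log_2K)$ batches in total. A \emph{schedule} is an ordering of all batches, together with a choice of one prefix of this ordering for each batch. There are at most $(n_{\rm b}+1)^{2n_{\rm b}}$ schedules.

Fix a schedule. For each batch $(x,n)$, compute $V$, $g$, and $w$ with its chosen prefix in place of $\cB_k$, and call the resulting cost $Z_{x,n}$. If $x$ is at stage $h$, then $g_{h+1}/w(x)$ depends only on batches at later stages. This ratio is at most $e^2$, and its $P_x$-mean is at most $1$.

The map $y\mapsto\exp(y^{1/4}-1)$ is increasing and concave on $(0,81]$. By Jensen's inequality and $e^{z_+}\le1+e^z$, the conditional mean of $e^{Z_{x,n}}$ given the later stages is at most $2$. Integrating out stages $1,\ldots,H$ gives
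\[
 \bE\exp\sum_{x,n}Z_{x,n}\le2^{n_{\rm b}}.
\]
The realized sets $\cB_k$ are nested, so some schedule realizes all the maxima in $Z^*$ simultaneously. Summing over schedules gives
\[
 \log\bE e^{Z^*}\le n_{\rm b}\log\bigl(2(n_{\rm b}+1)^2\bigr)\le CN\log^2K .
\]

\emph{Step 2: Symmetrization.}
For the other bound, we use an offset symmetrization in the manner of~\cite{liang}. Fix a feasible set $\cB$. Let $\Phi$ be the finite, deterministic class of arrays of functions
\[
 \phi_{x,n}=(g_{k(x,n),h+1}/w_{x,n})^{1/4}-1,\qquad(x,n)\in\cB .
\]
Here $(g_{k,h})$ is any $\cG$-valued family that is nonincreasing in $k$, the indices $k(x,n)\in[K]$ are arbitrary, and $w_{x,n}\in\cG$ satisfies $w_{x,n}\ge P_xg_{k(x,n),h+1}$. Put
\[
 Z(\cB):=\max_{\phi\in\Phi}\sum_{(x,n)\in\cB}n\hP_{x,n}\phi_{x,n}.
\]
Discarding the zero terms of $Z^*$ shows that $Z^*\le\max_{\cB\text{ feasible}}Z(\cB)$.

Each $\phi=\phi_{x,n}$ takes values in $[-1/2,1]$, where $(1+\phi)^4\ge1+4\phi+4\phi^2$. Consequently, $P_x(\phi+\phi^2)\le0$.

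Enumerate the samples in $\cB$ as $(s_l)$, let $(s_l')$ be an independent copy, and write $\phi_l$ for the function attached to the batch of sample $l$. Jensen's inequality gives
\begin{equation}
 \bE e^{Z(\cB)/10}\le\bE\max_{\phi\in\Phi}
 \exp\Bigl(\frac1{10}\sum_l
 \bigl[\phi_l(s_l)-\phi_l(s_l')-\phi_l(s_l')^2\bigr]\Bigr).
 \label{eq:sym}
\end{equation}
For $a,b\in[-1,1]$, we have $(a-b-b^2)^2\le5(a^2+b^2)$. Together with $e^y\le1+y+y^2$, this gives
\[
 \tfrac12\bigl[e^{(a-b-b^2)/10}+e^{(b-a-a^2)/10}\bigr]\le1 .
\]
Swap each pair $(s_l,s_l')$ independently with probability $1/2$, which preserves the joint law. Condition on the samples before swapping, and replace the maximum in \eqref{eq:sym} by a sum over distinct restrictions of $\Phi$ to these samples. Each term has mean at most $1$ over the swaps. So \eqref{eq:sym} is at most the largest possible number of restrictions.

\emph{Step 3: Counting orientations.}
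By monotonicity, each $(h,s,\gamma)$ with $2\le h\le H+1$ and $\gamma\in\cG$ has a half-integer threshold $t(h,s,\gamma)$ such that
\[
 g_{k,h}(s)\ge\gamma\iff k<t(h,s,\gamma).
\]
Form a bipartite graph as follows. Join batch $(x,n)\in\cB$ at stage $h$ to $(h+1,s,\gamma)$, for every $\gamma\in\cG$ and every state $s$ that occurs in this batch or its copy. Orient each edge from the smaller of $k(x,n)$ and $t(h+1,s,\gamma)$ to the larger. The orientation is acyclic. Together with the numbers $w_{x,n}$, it determines the restriction of $\phi$ to the samples.

An acyclic orientation is determined by its out-degrees, as one sees by removing a sink and using induction. A graph with $n_V$ vertices and $n_E$ edges therefore has at most
\[
 \prod_v(1+\deg v)\le(1+2n_E/n_V)^{n_V}
\]
acyclic orientations.

Here $n_E\le2KH|\cG|$. By \eqref{eq:grid} and \eqref{eq:feasible}, after adding isolated vertices if necessary,
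\[
 N\le n_V\le2N\ell+SH|\cG|\le CN\beta\ell .
\]
Since $\log|\cG|\le C\ell$, there are at most $e^{CN\beta\ell^2}$ orientations. There are at most $|\cG|^{2N\ell}\le e^{CN\ell^2}$ choices of $(w_{x,n})$. Summing over the feasible sets proves the second bound.
\end{proof}

\subsubsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every moment bound used here is uniform over $\cM$, so it also holds under any prior. We apply \eqref{eq:cvar} under the prior-predictive law. Write
\[
 \Psi:=\sqrt{NKL}=K\varepsilon=NL/\varepsilon .
\]

\emph{Step 1: Reduction to batch costs.}
Put $\overline R:=\sum_k\rho(V_1^*-V_1^{\pi_k})$. Normalized episode regrets lie in $[0,1]$, and $X_k\in[0,2H]$. On $[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Conditioning episode by episode gives
\[
 \bE e^{R_K-2\overline R}\le1,\qquad
 \bE\exp\Bigl(\frac1{4H}\sum_k(\overline X_k-2X_k)\Bigr)\le1 .
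\]
A triple is visited at most once per episode. Hence it is visited at most once with no completed batch, and at most $2n$ times while its largest completed batch has size $n$. Therefore
\[
 \sum_kX_k\le2N+2Z^*+2\sum_{(x,n)\in\cB_K}(U_{x,n}+U'_{x,n}+U''_{x,n}).
\]
Lemma~\ref{lem:env} and \eqref{eq:cvar} give $\CVaR_\alpha(D)\le C\varepsilon$. Using Lemma~\ref{lem:episode}, subadditivity, and $HL\le NL\le\Psi$, we obtain
\begin{equation}
 \CVaR_\alpha(R_K)\le C\Psi+
 C\CVaR_\alpha\Bigl(Z^*+\sum_{\cB_K}(U+U'+U'')\Bigr).
 \label{eq:reduce}
\end{equation}

\emph{Step 2: Noise in the optimal value.}
Fix a batch, and put $v:=\varepsilon^2n\sigma_x^2$ and $Y:=\varepsilon n\hP_{x,n}y_x/2$. Then $\varepsilon U_{x,n}/2=(Y-v/2)_+$. By \eqref{eq:mgf},
\[
 \bE e^{\varepsilon U_{x,n}/2}-1\le\bE e^{Y-v/2}\le e^{-v/4}.
\]
If $v\le1$, the left side is also at most $\bE|Y|e^Y\le\sqrt v$, by Cauchy--Schwarz. Since $v$ doubles with $n$, these bounds sum to at most $C$ at each triple. The batches are independent, so
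\[
 \CVaR_\alpha\Bigl(\sum_{x,n}U_{x,n}\Bigr)\le C(N+L)/\varepsilon\le C\Psi .
\]
Since $y_x^2\le1$, we also have $\bE\exp(n\hP_{x,n}y_x^2-2n\sigma_x^2)\le1$. The batches of $\cB_K$ with $U'_{x,n}>0$ form a feasible set. Summing over feasible sets and using \eqref{eq:feasible} gives
\[
 \CVaR_\alpha\Bigl(\sum_{\cB_K}U'_{x,n}\Bigr)\le2N\ell+L .
\]

\emph{Step 3: Bonuses.}
At each triple, $\sum_nnb(n)\le C\sqrt{Lm}$. Put $v:=\lambda^2n\sigma_x^2$. The minimum in $U''_{x,n}$ equals
\[
 \frac4\lambda\min_i\{4^iv+2^{-i}\}.
\]
If $v\ge1$, the choice $i=0$ shows that the positive part in $U''_{x,n}$ vanishes. If $v<1$, take the largest $i\le I$ with $8^iv\le1$. Since $2^{-I}\le\sqrt{32\lambda}$, the minimum is at most $\frac8\lambda(2v^{1/3}+\sqrt{32\lambda})$. The terms $v^{1/3}$ form a geometric series. Thus
\[
 \sum_{\cB_K}U''_{x,n}\le CN\bigl(\sqrt{Lm}+\lambda^{-1}+\ell\lambda^{-1/2}\bigr)
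 \le C(\Psi+N\ell^2).
\]

\emph{Step 4: Removing $K$ from the additive term.}
We have $\ell\le\log(2K)$. Hence \eqref{eq:reduce}, Steps 2 and 3, and Lemma~\ref{lem:adapt} give
\[
 \CVaR_\alpha(R_K)\le C\Psi+CN\min\{\log^2K,\beta\ell^2\}.
\]
For $z\ge1$, writing $m=z^2(m/z^2)$ shows that $z\log^2m\le C(\sqrt m+z\log^2z)$. Apply this with $z=1$ and with $z=\beta\le H$. Since $\log K=\log N+\log m$ and $\ell=\log(2H)+\log m$, the minimum is at most $C(\sqrt m+\Gamma)$.

Finally, $N\sqrt m\le\Psi$. Restoring the factor $H$ and using $R_K\le HK$ proves \eqref{eq:upper}. The last assertion follows by taking a point-mass prior, because $\CVaR_\alpha$ dominates the $\alpha$-quantile.
\end{proof}

\subsection{Lower bound}

\subsubsection{Hard MDP family}

The states are $0,\ldots,S-3$ and two absorbing states $G,B$. Episodes start at $0$. Put $h_0:=\lceil\log_A(S-2)\rceil$ and $h_1:=\lceil H/2\rceil$.

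At stages $h\le h_0$, action $a\in\{0,\ldots,A-1\}$ sends a nonabsorbing state $s$ to $(sA+a)\bmod(S-2)$. Every nonabsorbing state can thus be reached at stage $h_0+1$. At stages $h_0<h<h_1$, action $0$ leaves the state unchanged. All other triples with a nonabsorbing state and $h_0<h\le h_1$ are \emph{exits}. Their number $n_0$ satisfies $n_0\ge2$ and
\[
 n_0\ge(S-2)(A-1)(h_1-h_0)\ge N/24 .
\]
Every episode uses exactly one exit, and the learner can select any of them.

Fix $\zeta\in(0,1/4]$. In $M_j$, exit $j$ leads to $G$ with probability $1/2+\zeta$, and every other exit does so with probability $1/2$. The remaining probability goes to $B$. In the reference model $M_0$, all exits are unbiased. The reward is $1$ in $G$ at stages after $h_1$, and $0$ elsewhere.

\subsubsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We follow~\cite{bongole}. Fix an algorithm. Let $W_j$ be the sum over $k$ of the probability that $\pi_k$ uses exit $j$. Then $\sum_jW_j=K$, and under $M_j$,
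\[
 R_K=\lfloor H/2\rfloor\zeta(K-W_j).
\]
Draw $J$ uniformly from the exits. Let $\overline P$ and $\overline Q$ be the joint laws of $J$ and the transcript when the MDP is $M_J$ and $M_0$, respectively. At most one $W_j$ exceeds $K/2$, so the event $E:=\{W_J\le K/2\}$ has $\overline Q(E)\ge1/2$.

The chain rule and data processing give
\[
 \frac{3K\zeta^2}{n_0}\ge-\frac K{2n_0}\log(1-4\zeta^2)
 =\KL(\overline Q\Vert\overline P)
 \ge\frac12\log\frac1{\overline P(E)}-\log2 .
\]
Choose $\zeta:=\min\{1/4,\sqrt{n_0L/(6K)}\}$. Then $\overline P(E)\ge e^{-L}/4=(1-\alpha)/(4e)$.

On $E$, we have $R_K\ge H\zeta K/6$. Also, $\CVaR_\alpha(\1_E)=\min\{1,\overline P(E)/(1-\alpha)\}$. Therefore
\[
 \CVaR_\alpha(R_K)\ge\frac{H\zeta K}{24e}
 \ge\frac H{288e}\min\{K,\sqrt{NKL}\}.
\]
The prior does not depend on the algorithm, and $288e<800$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
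If $K\le NL$, both bounds are of order $HK$. Otherwise, $\min\{K,N\Gamma\}\le\sqrt{NK\Gamma}$ bounds their ratio by $C(1+\sqrt{\Gamma/L})$. This proves the first and third cases. In the second, $N\Gamma\le\sqrt{NK}$.
\end{proof}

\section{Conclusion}

Consider stage-dependent tabular MDPs with $S\ge3$ and $H\ge4\lceil\log_A(S-2)\rceil$. Outside the window $NL<K<N\Gamma^2/L$, their worst-case Bayesian CVaR regret is $H\min\{K,\sqrt{NKL}\}$ up to universal constants. The window is empty when $L\ge\Gamma$, and it affects only constants when the horizon is bounded. Whether $\Gamma$ can always be replaced by a constant is not settled here.

\end{document}
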